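# Locating Fréchet change-points in arbitrary bounded metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a change in the Fréchet mean or variance of independent random objects can be located, assuming only that the metric space is bounded and separable. For a single change away from the endpoints, the problem is governed in every such space by the worst-case bias of the sample Fréchet variance. We construct an estimator from Fréchet sums of squares that locates any change exceeding this bias by $\gamma$ to within $O(\gamma^{-2})$ observations. A lower bound shows that the estimator is universal. Suppose that any estimator locates all changes of size $\varepsilon$ within $t$ positions from $n$ observations. Then ours locates all changes of size $\varepsilon+2\gamma$ within $O(\gamma^{-2})$ positions from $O_\gamma(n\sqrt t)$ observations, with constants that do not depend on the space. If any test merely detects these changes from $n$ observations, then $O_\gamma(n^{3/2})$ observations suffice, and the exponent $3/2$ cannot be lowered. We also obtain finite-sample confidence intervals and, at the cost of a logarithm, a procedure for several change-points that needs no cut-off at the endpoints.

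## 1. Introduction

A sequence of networks, distributions or covariance matrices may change abruptly in its center or its spread. For data in a metric space these features are described by the Fréchet mean and the Fréchet variance. Dubey and Müller (2020) introduced a scan statistic for such changes, derived its null distribution, and proved that its maximizer estimates the change-point consistently. They assume unique Fréchet means, quadratic growth of the Fréchet functions and a bound on the metric entropy. These conditions must be checked for each model, and they fail for some distributions on spheres, on finite spaces and on multivariate Wasserstein spaces.

Later work treats serial dependence (Jiang, Zhu and Shao, 2024). Other methods use only the distances between observations, through graphs (Chen and Zhang, 2015), kernels (Garreau and Arlot, 2018), distance profiles (Dubey and Zheng, 2023) or Hilbert space embeddings (Zhang, Zhu and Shao, 2026); see Song (2026) for a review. Optimal localization is well understood for real-valued means (Verzelen et al., 2023). Dümbgen (1991) obtained bounded localization error for changes measured by seminorms that are dominated by a Vapnik–Chervonenkis class. These results do not say in which metric spaces Fréchet changes can be located, how many observations this takes, or whether one method can serve all spaces.

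In this paper we address these questions for every bounded separable metric space. Let $b_n$ be the largest bias of the Fréchet variance of a sample of size $n$. We propose an estimator that uses $m$ observations at each end of the sequence to learn a real-valued score, and then scans the scores of the remaining observations. It locates every change of size at least $b_m+\gamma$ with error $O(\gamma^{-2})$ (Theorem 1). Fréchet means need not be unique, and need not exist.

The same bias limits every other procedure, in every space (Theorem 2). At fixed accuracy and fixed margin $\gamma$, our sample size is therefore optimal up to a factor that is independent of the space. Moreover, changes that can be detected from $n$ observations can be located, given such a margin, with bounded error from $O(n^{3/2})$ observations (Theorem 3). There are spaces in which the power $3/2$ is needed, and others in which locating costs no more than detecting (Theorem 4). Theorem 5 treats several change-points.

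Several ingredients have precedents. Learning a score from the two ends of a sequence appears in Gao, Wang and Shao (2023) and Kanrar, Jiang and Cai (2024). Our score combines the hybrid argument of cryptography, applied to learning by Kothari and Livni (2018), with the martingale argument behind online-to-batch conversion (Cesa-Bianchi, Conconi and Gentile, 2004). The lower bound replaces a population by a large sample from it, as in Gretton et al. (2012). It hides the resulting ties behind heavy atoms, as in closeness testing on finite alphabets (Batu et al., 2013; Chan et al., 2014). For finite alphabets, a related trade-off between training and test sample sizes is given by Gerber and Polyanskiy (2024). To our knowledge, the score and the two-sided localization bounds for an arbitrary metric space are new.

Section 2 describes the method, Section 3 states the theory, and Section 4 treats particular spaces. All proofs are in the Appendices.

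## 2. Methodology

### 2.1 Model

Let $(\Omega,d)$ be a separable metric space, scaled to have diameter at most one. For a Borel probability measure $P$, write $Pf=\int f\,dP$ and
$$F_P(\omega)=\int d^2(y,\omega)\,P(dy),\qquad V(P)=\inf_{\omega\in\Omega}F_P(\omega).$$
Thus $V(P)$ is the Fréchet variance, and any minimizer of $F_P$ is a Fréchet mean.

We observe independent objects
$$Y_1,\dots,Y_k\sim P_1,\qquad Y_{k+1},\dots,Y_n\sim P_2,\qquad m\le k\le n-m,$$
where the cut-off $m\ge2$ is a given even integer. With $m\approx cn$, this is the model of Dubey and Müller (2020). The null hypothesis is $H_0:P_1=P_2$.

The *size* of the change is
$$\Delta=\max\{|V(P_1)-V(P_2)|,\ B(P_1,P_2)\},$$
where
$$B(P_1,P_2)=V\Big(\frac{P_1+P_2}{2}\Big)-\frac{V(P_1)+V(P_2)}{2}=\frac12\inf_\omega\sum_{j=1}^2\{F_{P_j}(\omega)-V(P_j)\}\tag{2.1}$$
is the between-group variance.

The quantity $B$ measures the change in location. In a compact space, $B>0$ exactly when $P_1$ and $P_2$ have no Fréchet mean in common. If $F_{P_j}(\omega)-V(P_j)\ge\kappa\, d^2(\omega,\mu_j)$ for all $\omega$ and $j=1,2$, then $B\ge\kappa\, d^2(\mu_1,\mu_2)/4$.

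### 2.2 A score built from Fréchet sums of squares

For a finite list $S$ of points, put
$$W(S)=\inf_\omega\sum_{y\in S}d^2(y,\omega),\qquad V(S)=W(S)/|S|.$$
Denote the observations in the two cut-off zones by $X_j=Y_j$ and $Z_j=Y_{n-m+j}$, for $1\le j\le m$. Slide a window of length $m$ from the first zone into the second:
$$U_j=(X_{j+1},\dots,X_m,Z_1,\dots,Z_j),\qquad 0\le j\le m.$$
The first, middle and last windows give the statistic
$$\hat D=|V(U_{m/2})-V(U_0)|+|V(U_m)-V(U_{m/2})|.$$

The windows $U_{j-1}$ and $U_j$ share the list $S_j=(X_{j+1},\dots,X_m,Z_1,\dots,Z_{j-1})$. Let
$$\phi_j(y)=W(S_j,y)-W(S_j)$$
be the cost of appending $y$ to that list. In a convex subset of a Hilbert space, $\phi_j(y)=\frac{m-1}{m}\|y-\bar S_j\|^2$, where $\bar S_j$ is the mean of $S_j$. So $\phi_j$ plays the role of the squared distance to the mean of another segment, which underlies the contaminated variances of Dubey and Müller. Unlike that distance, it changes by at most a constant multiple of the total displacement of the data, and it telescopes:
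$$\phi_j(Z_j)-\phi_j(X_j)=W(U_j)-W(U_{j-1}).\tag{2.2}$$

Let $s_j$ be the sign of $V(U_{m/2})-V(U_0)$ for $j\le m/2$, and the sign of $V(U_m)-V(U_{m/2})$ for $j>m/2$. The sign of zero is taken to be $+1$. The *score* of an object $y$ is
$$\hat g(y)=\frac1m\sum_{j=1}^m s_j\Big\{\phi_j(y)-\frac{\phi_j(X_j)+\phi_j(Z_j)}{2}\Big\}.\tag{2.3}$$

### 2.3 Estimator, test and confidence interval

We estimate the change-point by
$$\hat k=\operatorname*{argmin}_{m\le l\le n-m}\ \sum_{i=m+1}^{l}\hat g(Y_i),$$
taking the smallest minimizer. There is no tuning parameter besides the cut-off.

For $0<\alpha<1$, put
$$\hat a=\Big(\frac{\hat D}{2}-\sqrt{\frac{\log(16/\alpha)}{2m}}\Big)_+,\qquad \hat r=\frac{\log(4/\alpha)}{2\hat a^2},$$
with $\hat r=\infty$ if $\hat a=0$. We reject $H_0$ when $\hat a>0$, and we use $[\hat k-\hat r,\hat k+\hat r]$ as a confidence interval. A conformal approach to distribution-free confidence sets for $k$ is given by Hore and Ramdas (2026).

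## 3. Theory

### 3.1 Assumptions

We assume only what was stated in Section 2.1. The space enters through the numbers
$$b_N=\sup_P\big\{V(P)-E\,V(\zeta_1,\dots,\zeta_N)\big\},\qquad \zeta_1,\dots,\zeta_N\ \text{i.i.d. from }P.$$
These involve only the minimum values of Fréchet functions. They can be small even when the minimizers are unstable.

Throughout, $C$ denotes a sufficiently large absolute constant, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The following facts are standard.

**Lemma 1.** *(i) $|F_P(\omega)-F_Q(\omega)|$ and $|V(P)-V(Q)|$ are at most $\mathrm{TV}(P,Q)$, and $F_P$ is $2$-Lipschitz.*

*(ii) Changing one entry of $S$ changes $W(S)$ by at most one, and $0\le W(S,y)-W(S)\le1$.*

*(iii) $E\,V(\zeta_1,\dots,\zeta_N)$ is nondecreasing in $N$ and at most $V(P)$. Hence $b_N$ decreases to a limit $b_\infty\ge0$.*

### 3.2 Main results

The key property of the score is that the observed value of $\hat D$ certifies how well it separates new observations. The bound contains no term for the complexity of $\Omega$.

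**Lemma 2.** *For all $P_1,P_2$ and $x>0$, with probability at least $1-8e^{-2mx^2}$,*
$$P_1\hat g\le-\hat D/2+x\qquad\text{and}\qquad P_2\hat g\ge\hat D/2-x.$$

The bias is needed only to show that $\hat D$ is large.

**Lemma 3.** *If $0<\gamma\le\Delta-b_m$ and $m\gamma^2\ge4$, then $\Pr(\hat D<\gamma/2)\le e^{-m\gamma^2/20}$.*

Together these lemmas reduce localization to a problem about a random walk with drift.

**Theorem 1.** *(a) If $0<\gamma\le\Delta-b_m$, then for all $t>0$,*
$$\Pr(|\hat k-k|\ge t)\le 2e^{-t\gamma^2/32}+9e^{-m\gamma^2/32}.\tag{3.1}$$

*(b) For all $P_1,P_2$ and $k$, we have $\Pr(|\hat k-k|\le\hat r)\ge1-\alpha$. Under $H_0$, the test rejects with probability at most $\alpha/2$.*

*(c) If $0<\gamma\le\Delta-b_m$ and $m\gamma^2\ge32\log(16/\alpha)$, then with probability at least $1-e^{-m\gamma^2/20}$ the test rejects and $\hat r\le32\gamma^{-2}\log(4/\alpha)$.*

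We now compare $\hat k$ with arbitrary procedures, which may be randomized and designed for the space at hand.

- An estimator $\tilde k$ *locates changes of size $\varepsilon$ within $t$* if $\Pr(|\tilde k-k|>t)\le1/4$ whenever $\Delta\ge\varepsilon$ and $m\le k\le n-m$. Here $t$ is always a positive integer with $2t+1\le n-2m$, since for larger $t$ a constant estimator succeeds.
- A test *detects changes of size $\varepsilon$* if it errs with probability at most $1/4$ under every null distribution and under every such alternative.

Let $\varepsilon_{\rm loc}(t)$ and $\varepsilon_{\rm test}$ be the infima of the $\varepsilon>0$ for which these tasks are possible, given $n$ and $m$.

The next lemma constructs hard instances in any space. A change at $k=0$ means that all observations come from $P_2$.

**Lemma 4.** *Let $0\le k<k'\le n$, $r=k'-k$, $0<\gamma<1$, and let $N\ge C(n\sqrt{r/\gamma}+\gamma^{-2})$ be an integer. There is $\omega_0\in\Omega$ such that no rule distinguishes a change at $k$ from a change at $k'$, with both error probabilities at most $1/4$, for all pairs satisfying*
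$$V(P_2)-V(P_1)\ge b_N-\gamma,\qquad F_{P_2}(\omega_0)\le V(P_2)+\gamma,\qquad F_{P_1}(\omega_0)\ge V(P_2)-\gamma.\tag{3.2}$$

In the proof, $P_2$ is close to a distribution of nearly maximal bias, and $P_1$ is close to the empirical measure of a large sample from it. The two can be told apart only through repeated observations. A small common mass on heavier atoms produces enough repetitions to conceal the informative ones.

**Theorem 2.** *Let $\Omega$ have diameter one, let $0<\gamma<1$, and put $N(t)=\lceil C(n\sqrt{t/\gamma}+\gamma^{-2})\rceil$. For $t\le m$,*
$$\max\Big\{b_{N(t)}-\gamma,\ \frac1{C\sqrt t}\Big\}\ \le\ \varepsilon_{\rm loc}(t)\ \le\ b_m+\frac{12}{\sqrt t}.$$
*Moreover,*
$$\max\Big\{b_{N(m)}-\gamma,\ \frac1{C\sqrt m}\Big\}\ \le\ \varepsilon_{\rm test}\ \le\ b_m+\frac{12}{\sqrt m}.$$

The bias appears with coefficient one on both sides. If $t\to\infty$ with $t\le m$, both thresholds therefore converge to $b_\infty$. This number is the exact resolution limit of the space. Changes of every fixed size can be uniformly detected if and only if they can be uniformly located with bounded error, and both are possible if and only if $b_\infty=0$. The theorem also shows that no space allows a worst-case error of smaller order than $\varepsilon^{-2}$ for small changes of size $\varepsilon$.

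The same lemma gives a direct comparison of $\hat k$ with any competitor.

**Theorem 3.** *Let $0<\varepsilon,\gamma<1$. Suppose that, for some sample size $n_0$ and some cut-off, an estimator locates changes of size $\varepsilon$ within $t_0$. Alternatively, suppose that a test detects them, and put $t_0=n_0$. If*
$$m\ge C\big(n_0\sqrt{t_0/\gamma}+\gamma^{-2}\big),$$
*then $b_m\le\varepsilon+\gamma$, and $\hat k$ satisfies (3.1) for every change with $\Delta\ge\varepsilon+2\gamma$.*

*It suffices that the given procedure succeed on the alternatives with $|V(P_1)-V(P_2)|\ge\varepsilon$. If instead it succeeds on those with $B(P_1,P_2)\ge\varepsilon$, then $b_m\le13\varepsilon^{1/3}$ for all $m\ge C(n_0\sqrt{t_0/\varepsilon}+\varepsilon^{-2})$.*

So the mere existence of a test based on $n_0$ observations implies that $\hat k$ has bounded error once $m$ is of order $n_0^{3/2}$. The last statement shows that $b_\infty=0$ remains necessary when only changes in location are of interest.

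Both extremes of the relation between detection and localization occur.

**Theorem 4.** *Let $m=2\lfloor n/8\rfloor$ and $0<\varepsilon\le1/4$. For every even $q\ge4$ there are finite spaces $\Omega_q$ and $\Omega'_q$ of diameter one with the following properties.*

*(a) In $\Omega_q$, changes of size $\varepsilon$ can be detected once $n\ge C\varepsilon^{-2}q^{2/3}$. They cannot be located within $t$ unless $n\ge q/(C\sqrt t)$.*

*(b) In $\Omega'_q$, changes of size $\varepsilon$ cannot be detected unless $n\ge q$. Once $n\ge C\varepsilon^{-2}q$, the bound (3.1) holds for them with $\gamma=\varepsilon/2$.*

By part (a), the exponent $3/2$ cannot be lowered for any estimator.

### 3.3 Several change-points without a cut-off

Now let the distribution of the independent observations change at $0<k_1<\dots<k_K<n$, with $K$ unknown. Let $\Delta_j$ be the size of the $j$th change. Let $\delta_j=\min(k_j-k_{j-1},k_{j+1}-k_j)$, where $k_0=0$ and $k_{K+1}=n$. Put $\ell=\log(n^3/\alpha)$.

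Consider all triples of positive integers $(l,t,m)$ with $m$ even and $t+m\le l\le n-t-m$. For each, build the score (2.3) from the $m$ observations immediately before the block $Y_{l-t+1},\dots,Y_{l+t}$ and the $m$ observations immediately after it. *Flag* the interval $\{l-t+1,\dots,l+t-1\}$ if, for some $m$,
$$\sum_{i=1}^t\{\hat g(Y_{l+i})-\hat g(Y_{l+1-i})\}>\sqrt{t\ell}.\tag{3.3}$$
In the spirit of Fryzlewicz (2024), repeatedly select a shortest flagged interval that is disjoint from those already selected.

**Theorem 5.** *Let $\gamma_j=\Delta_j-b_{2\lfloor\delta_j/4\rfloor}$, with $b_0=1$. With probability at least $1-\alpha$, both of the following hold.*

*(a) Every selected interval contains a change-point.*

*(b) Every $k_j$ with $\gamma_j>0$ and $\delta_j\gamma_j^2\ge200\ell$ lies in a selected interval that has at most $132\ell/\gamma_j^2$ elements and contains no other change-point.*

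*If every change meets the conditions in (b), then on this event exactly $K$ intervals are selected.*

## 4. Examples

### 4.1 The bias in particular spaces

Applying the theory requires only a bound on $b_N$. The following bounds use standard arguments. Those for (c) and (d) follow the approach of Guigues, Juditsky and Nemirovski (2017) to optimal values of convex stochastic programs.

**Proposition 1.** *Let $\Omega$ have diameter at most one.*

*(a) If $M$ closed balls of radius $\eta\ge0$ cover $\Omega$, then $b_N\le2\eta+\sqrt{\log M/(2N)}$.*

*(b) If $\Omega$ is a Hadamard space, then $b_N\le(1+\log N)/N$.*

*(c) If $\Omega$ is the $2$-Wasserstein space over a compact subset of $\mathbb R^p$, then $b_N\le C\sqrt{p/N}$.*

*(d) If $\Omega$ consists of the $p\times p$ covariance matrices $A$ with $0\preceq A\preceq I$, under the operator norm, then $3/16-N/(2p)\le b_N\le2\sqrt{p/N}$.*

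Take $m$ proportional to $n$. By (a), $\hat k/n-k/n=O_P(1/n)$ for every fixed change with $\Delta>0$ in every totally bounded space. This covers the setting of Dubey and Müller (2020) without their assumptions (A1)–(A4).

By (c), a change of fixed size in a sequence of $p$-variate distributions is located with bounded error from $O(p)$ observations, although the metric entropy is exponential in $p$. By (d) and Theorem 2, order $p$ covariance matrices are necessary and sufficient to locate changes of size $1/8$ within a large fixed $t$.

### 4.2 Comparison with existing methods

The universality in Theorem 3 is not shared by the original Fréchet scan, nor by any method based on pairwise distances.

**Proposition 2.** *(a) Let $\Omega=\{0,1\}$, let $P_1$ be uniform, let $P_2=\delta_0$, and let $k=\lfloor n/2\rfloor$. Then $\Delta=1/2$, but the estimator of Dubey and Müller (2020), with any cut-off fraction $c\le1/4$, is inconsistent.*

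*(b) There is a separable Hadamard space of diameter one in which, for every $n$, no test based only on the matrix $(d(Y_i,Y_j))_{i,j}$ detects changes of size $1/20$.*

The example in (a) violates the uniqueness assumption of Dubey and Müller, so it does not contradict their theorem. In both examples $b_N\to0$, and Theorem 1 applies.

## 5. Discussion

Locating a Fréchet change does not require estimating a Fréchet mean. It requires that the sample Fréchet variance have small bias, and this condition is also necessary for uniform guarantees. Since $b_N$ depends on the metric, it measures what a choice of metric costs in observations.

Some questions remain open. The upper and lower sample sizes in Theorem 2 differ by a factor of order $\sqrt{t/\gamma}$. This factor does not depend on the space, but we have not determined the best dependence on $\gamma$. The guarantees are minimax over changes in mean and variance together, so faster rates may be possible for pure location changes under curvature assumptions. The estimator uses $O(nm)$ exact values of Fréchet sums of squares, which can be expensive in some spaces. We have not treated dependent or unbounded data.

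## Appendix A. Proofs of the upper bounds

We use the following standard inequalities (McDiarmid, 1989). A sum of $m$ martingale differences, each conditionally confined to an interval of length one, exceeds $mx$ with probability at most $e^{-2mx^2}$. A function of independent variables with bounded differences $c_i$ deviates from its mean by more than $x$ in a given direction with probability at most $\exp(-2x^2/\sum c_i^2)$.

**Proof of Lemma 1.** Parts (i) and (ii) follow from $0\le d\le1$ and the triangle inequality. For (iii), $V$ is concave, being an infimum of linear functionals. The empirical measure of $N+1$ points is the average of its leave-one-out empirical measures, which gives monotonicity. The upper bound is $E\inf\le\inf E$. ∎

**Proof of Lemma 2.** Summing (2.2) over each half of $\{1,\dots,m\}$ gives
$$\frac1m\sum_{j=1}^m s_j\{\phi_j(Z_j)-\phi_j(X_j)\}=\hat D.$$
Consequently,
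$$P_1\hat g+\frac{\hat D}2=\frac1m\sum_j s_j\{P_1\phi_j-\phi_j(X_j)\},\qquad P_2\hat g-\frac{\hat D}2=\frac1m\sum_j s_j\{P_2\phi_j-\phi_j(Z_j)\}.\tag{A.1}$$

The vector $(s_j)$ has four possible values. Replace it by any fixed one of them. The function $\phi_j$ takes values in $[0,1]$ and depends only on $X_{j+1},\dots,X_m$ and $Z_1,\dots,Z_{j-1}$.

Given all the $X$'s, the second sum in (A.1) is therefore a martingale when $Z_1,\dots,Z_m$ are revealed in this order. Given all the $Z$'s, the first sum is a martingale when $X_m,\dots,X_1$ are revealed in this order. In both cases each difference is conditionally confined to an interval of length one. Each one-sided deviation of size $x$ thus has probability at most $e^{-2mx^2}$. Take a union bound over the two sums and the four sign vectors. ∎

**Proof of Lemma 3.** First suppose that $\Delta=|V(P_1)-V(P_2)|$. Let $R=\pm\{V(U_0)-V(U_m)\}$, with the sign of $V(P_1)-V(P_2)$. By Lemma 1(iii) and the definition of $b_m$, we have $ER\ge\Delta-b_m\ge\gamma$.

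Otherwise $\Delta=B$, and we let $R=V(U_{m/2})-\{V(U_0)+V(U_m)\}/2$. An i.i.d. sample of size $m$ from $(P_1+P_2)/2$ contains a $\mathrm{Bin}(m,1/2)$ number of draws from $P_1$. Up to order, it can be coupled with $U_{m/2}$ so that the expected number of differing entries is at most $\sqrt m/2$. Hence
$$ER\ge B-b_m-\frac1{2\sqrt m}\ge\frac{3\gamma}4.$$

In both cases $\hat D\ge R$, and the squared bounded differences of $R$ sum to at most $5/(2m)$. So $\Pr(R<ER-\gamma/4)\le e^{-m\gamma^2/20}$. ∎

**Proof of Theorem 1.** Condition on the two cut-off zones. Then $\hat g$ is a fixed function with values in an interval of length one, and the middle observations keep their distribution.

Suppose that $P_1\hat g\le-a$ and $P_2\hat g\ge a$ for some $a>0$. If $\hat k\ge k+t$, then $\sum_{i=1}^j\hat g(Y_{k+i})\le0$ for some $j\ge t$. Hoeffding's lemma gives $P_2e^{-4a\hat g}\le e^{-2a^2}$. Hence
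$$\exp\Big\{-4a\sum_{i=1}^j\hat g(Y_{k+i})+2a^2j\Big\}$$
is a nonnegative supermartingale started at one. By the maximal inequality, it reaches $e^{2a^2t}$ with probability at most $e^{-2a^2t}$. The event $\hat k\le k-t$ is treated in the same way, summing backwards from $k$. So, conditionally,
$$\Pr(|\hat k-k|\ge t)\le2e^{-2a^2t}.\tag{A.2}$$

(a) We may assume $m\gamma^2\ge4$, since otherwise (3.1) is trivial. Lemma 3 and Lemma 2 with $x=\gamma/8$ give
$$\Pr\big(P_1\hat g\le-\gamma/8,\ P_2\hat g\ge\gamma/8\big)\ge1-9e^{-m\gamma^2/32}.\tag{A.3}$$
Apply (A.2) with $a=\gamma/8$.

(b) Take $x=\sqrt{\log(16/\alpha)/(2m)}$, so that the event in Lemma 2 has probability at least $1-\alpha/2$. On that event, either $\hat r=\infty$, or (A.2) applies with $a=\hat a$ and $t=\hat r$ and gives the bound $\alpha/2$. Under $H_0$ we have $P_1\hat g=P_2\hat g$, so the same event forces $\hat a=0$.

(c) Here $x\le\gamma/8$. By Lemma 3, $\hat a\ge\gamma/8$ with the stated probability. ∎

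**Proof of Theorem 5.** Each score is independent of the block on which it is evaluated. If the interval contains no change-point, the block is identically distributed. The sum in (3.3) then has conditional mean zero and consists of $2t$ independent terms, each of range at most one. So (3.3) has probability at most $e^{-\ell}$. There are at most $n^3/4$ triples. Hence, except with probability $\alpha/4$, every flagged interval contains a change-point.

Let $k_j$ meet the conditions in (b). Take
$$l=k_j,\qquad m=2\lfloor\delta_j/4\rfloor,\qquad t=\lceil65\ell/\gamma_j^2\rceil.$$
Since $\ell\ge2$ and $\gamma_j\le1$, we have $\delta_j\ge400$, $t\le66\ell/\gamma_j^2\le\delta_j/3$ and $\delta_j/4\le m\le\delta_j/2$. The triple is thus admissible, and it uses only the two segments adjacent to $k_j$.

Also $m\gamma_j^2/32\ge\ell$. By (A.3), except with probability $9e^{-\ell}$, the sum in (3.3) has conditional mean at least $t\gamma_j/4>2\sqrt{t\ell}$. The interval $I_j$ of this triple is therefore flagged, except with probability $10e^{-\ell}$. There are at most $n/400$ such indices $j$, so all the exceptional probabilities sum to less than $\alpha$.

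Outside the exceptional events, consider the first selected interval that meets $I_j$. It is no longer than $I_j$, because $I_j$ was still available when it was selected. All its points lie within $3t-3<\delta_j$ of $k_j$. It contains a change-point, which can only be $k_j$. This proves (b). The count follows because the selected intervals are disjoint. ∎

## Appendix B. Proofs of the lower bounds

**Proof of Lemma 4.** Choose $P$ whose bias at sample size $N$ is at least $b_N-\gamma/3$. Choose $\omega_0$ with $F_P(\omega_0)\le V(P)+\gamma/3$. Put
$$\nu=20n,\qquad u=r/n,\qquad\lambda=\gamma/900,\qquad\rho=2\nu/N.$$
Then $u\le1$, and $\rho\le1$ for large $C$.

*Step 1: a random pair of distributions.* Let $H$ and $L$ be Poisson variables with means $\lambda\nu$ and $N/2$. Let $\xi_1,\xi_2,\dots$ and $\zeta_1,\zeta_2,\dots$ have law $P$, with all variables independent. Define
$$\Lambda_1=\frac1\nu\sum_{h\le H}\delta_{\xi_h}+\frac2N\sum_{h\le L}\delta_{\zeta_h},\qquad \Lambda_2=\frac1\nu\sum_{h\le H}\delta_{\xi_h}+P.$$
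Call the $\xi_h$ *heavy atoms* and the $\zeta_h$ *light atoms*. Let $Q$ be the empirical measure of the light atoms. Let $\mathcal E$ be the event that
$$H\le100\lambda\nu,\qquad N/4\le L\le N,\qquad V(Q)\le V(P)-b_N+\frac{2\gamma}3,\qquad F_Q(\omega_0)\ge V(P)-\frac\gamma3.$$

The first two conditions are handled by the inequalities of Markov and Chebyshev. Given $L\in[N/4,N]$, Lemma 1(iii) gives $EV(Q)\le V(P)-b_N+\gamma/3$, and also $EF_Q(\omega_0)\ge V(P)$. The bounded differences inequality then yields
$$\Pr(\mathcal E^c)\le0.01+8/N+2e^{-N\gamma^2/18}\le0.03$$
for large $C$.

On $\mathcal E$, both $\Lambda_j$ have mass at least $1/2$. Let $P_j$ be their normalizations. Then $\mathrm{TV}(P_1,Q)\le200\lambda=2\gamma/9$ and $\mathrm{TV}(P_2,P)\le100\lambda=\gamma/9$. By Lemma 1(i), the pair $(P_1,P_2)$ satisfies (3.2).

*Step 2: reduction to a Poisson experiment.* For $\theta\in\{1,2\}$, suppose that we observe three Poisson processes on $\Omega$. Given $(\Lambda_1,\Lambda_2)$, they are independent, with intensities
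$$\nu\Lambda_1,\qquad u\nu\Lambda_\theta,\qquad\nu\Lambda_2.$$
List the points of each process, with multiplicities, in random order. Given the intensities and the counts, each list is an i.i.d. sample from the normalized intensity.

Concatenate $k$ points from the first list, $r$ from the second and $n-k'$ from the third. If enough points are available, the resulting sequence has a change at $k'$ when $\theta=1$, and at $k$ when $\theta=2$.

On $\mathcal E$, the three counts have means at least $10n$, $10r$ and $10n$. By Chernoff's bound, a Poisson variable with mean at least $10z$, where $z\ge1$, is below $z$ with probability at most $e^{z-10z(1-1/e)}\le e^{-5}$. So too few points are available with probability at most $3e^{-5}<0.03$.

A rule of the kind excluded in the lemma would therefore determine $\theta$ with both error probabilities at most $0.31$. We show that the two laws of the observed processes are within total variation $0.1$. The errors must then sum to at least $0.9$, a contradiction.

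*Step 3: counts of clusters.* Give an atom the type $(i,j,l)$ if it contributes $i$, $j$ and $l$ points to the three processes. Regard each point generated by the term $P$ in $\Lambda_2$ as a cluster of its own, of type $(0,1,0)$ or $(0,0,1)$.

By Poisson thinning, the numbers of clusters of the nonzero types $v$ are independent Poisson variables. Denote their means by $M_\theta(v)$. Given these numbers, the locations of the clusters are i.i.d. from $P$, whatever the value of $\theta$. It therefore suffices to compare the laws of the counts.

The means $M_1$ and $M_2$ agree on types with $l>0$. For a type $(i,j,0)$, put $w_{ij}=u^j/(i!\,j!)$. The contributions to its mean are as follows.

- Under either hypothesis, the heavy atoms contribute $\lambda\nu e^{-2-u}w_{ij}\ge\lambda\nu e^{-3}w_{ij}$.
- Under $\theta=1$, the light atoms contribute $\nu\rho^{i+j-1}e^{-\rho(1+u)}w_{ij}$.
- Under $\theta=2$, the light atoms contribute $\nu\rho^{i-1}e^{-\rho}w_{i0}$ if $j=0$, and nothing otherwise. The term $P$ contributes $\nu w_{01}$ to the type $(0,1,0)$.

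The leading terms cancel for the two singleton types. Using $1-e^{-x}\le x$ and $\rho,u\le1$, we obtain
$$|M_1-M_2|(i,j,0)\le\begin{cases}\nu\rho u\,w_{i0},& j=0,\ i\ge1,\\ 2\nu\rho\, w_{ij},& j\ge1.\end{cases}$$

The Kullback–Leibler divergence between Poisson laws with means $a$ and $b$ is at most $(a-b)^2/b$. The divergence between the laws of the counts is therefore at most
$$\frac{e^3\nu\rho^2}{\lambda}\big\{u^2(e-1)+4e(e^u-1)\big\}\le\frac{410\,u\nu\rho^2}{\lambda}.$$
Since $u\nu=20r$ and $\rho=40n/N$, this is an absolute constant times $rn^2/(\gamma N^2)$. It is at most $1/50$ for large $C$. Pinsker's inequality bounds the total variation by $0.1$. ∎

In the next two proofs we use the following reduction. An estimator that is accurate within $t$ distinguishes $k=m$ from $k'=m+2t+1$, and then $r\le3t$. A test distinguishes $k=0$ from $k'=m$, and then $r=m$. In each case both error probabilities are at most $1/4$ for every pair on which the procedure succeeds.

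**Proof of Theorem 2.** For the first upper bound, use Theorem 1(a) with margin $12/\sqrt t$, noting that $11e^{-144/32}<1/4$. For the second, use parts (b) and (c) with $\alpha=1/2$ and margin $12/\sqrt m$. The lower bounds involving the bias follow from Lemma 4 and the reduction above.

For the remaining bounds, choose $x,y$ with $\sigma^2=d^2(x,y)\ge1/2$. Let $Q_s=(1-s)\delta_x+s\delta_y$ and $v(s)=V(Q_s)$. The function $v$ is concave, $v(1/8)\le\sigma^2/8$, and $v(1/2)\ge\sigma^2/4$ by the triangle inequality. Every chord of $v$ on $[0,1/8]$ therefore has slope at least $\sigma^2/3\ge1/6$.

Take $P_2=Q_{1/16}$ and $P_1=Q_{1/16+h}$, where $h=1/(16\sqrt r)$. Then $\Delta\ge1/(96\sqrt r)$. The laws of the sequences with changes at $k'$ and $k$ have divergence at most $18rh^2$, so their total variation distance is at most $3/16$. They cannot be distinguished with both errors at most $1/4$. ∎

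**Proof of Theorem 3.** Apply the reduction at sample size $n_0$, where $r\le3t_0$, and apply Lemma 4 with $N=m$. If $b_m>\varepsilon+\gamma$, every pair satisfying (3.2) has $V(P_2)-V(P_1)\ge\varepsilon$. The given procedure then contradicts the lemma. Hence $b_m\le\varepsilon+\gamma$, and Theorem 1(a) applies.

For the last statement, put $\beta=(2048\varepsilon)^{1/3}\le13\varepsilon^{1/3}$, and suppose that $b_m>\beta$. Then $\beta<1$. Apply Lemma 4 with $N=m$ and $\gamma=2\varepsilon=\beta^3/1024$. For a pair satisfying (3.2), define
$$Q_j=(1-\kappa)P_j+\kappa\delta_{\omega_0},\qquad\kappa=\beta/8.$$
By (3.2), $F_{P_1}(\omega_0)-V(P_1)\ge\beta-2\gamma\ge3\beta/4$. Since $V(Q_1)\le(1-\kappa)V(P_1)+\kappa$,
$$F_{Q_1}(\omega_0)-V(Q_1)\ge(1-\kappa)\frac{3\beta}4-\kappa\ge\frac\beta2.$$
If $d(\omega,\omega_0)\le\beta/8$, the Lipschitz property gives $F_{Q_1}(\omega)-V(Q_1)\ge\beta/4$. For every other $\omega$,
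$$F_{Q_2}(\omega)-V(Q_2)\ge F_{Q_2}(\omega)-F_{Q_2}(\omega_0)\ge\frac{\kappa\beta^2}{64}-\gamma=\frac{\beta^3}{1024}.$$
By (2.1), $B(Q_1,Q_2)\ge\beta^3/2048=\varepsilon$.

Now replace each observation by $\omega_0$, independently with probability $\kappa$, and apply the given procedure. This rule succeeds for all pairs satisfying (3.2), contradicting Lemma 4. ∎

**Proof of Theorem 4.** Given a graph, put distance $1/2$ between adjacent vertices and distance $1$ between other distinct vertices. This is a metric. If $\Gamma_\omega$ is the set of neighbors of $\omega$, then
$$F_P(\omega)=1-P\{\omega\}-\tfrac34P(\Gamma_\omega).\tag{B.1}$$

(a) Let $\Omega_q$ consist of the elements of $\{1,\dots,q\}$ and its subsets of size $q/2$. Join each subset to its members.

The uniform distribution on the elements has Fréchet variance $5/8$. Any $q/2$ elements have a common neighbor, so their Fréchet variance is at most $1/4$. Thus $b_{q/2}\ge3/8$. By Lemma 4 with $N=q/2$ and $\gamma=1/8$, localization within $t$ requires $q\le Cn\sqrt t$.

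For detection, note that $\Delta\le\sup_\omega|F_{P_1}(\omega)-F_{P_2}(\omega)|$. By (B.1), $\Delta\ge\varepsilon$ implies $|P_1(A)-P_2(A)|\ge\varepsilon/2$ for a set $A$ of one of two kinds.

The first kind consists of the singletons and the sets $\Gamma_1,\dots,\Gamma_q$. For empirical frequencies from $m$ draws, the expected maximal error over the singletons is at most $m^{-1/2}$, since the variances sum to at most $1/m$. Over the $\Gamma_i$ it is at most $\sqrt{\log(2q)/(2m)}$. Comparing the frequencies in the two cut-off zones thus gives a test with errors at most $1/8$ once $m\ge C\varepsilon^{-2}\log q$.

The second kind consists of subsets of $\{1,\dots,q\}$. Merge all other points of $\Omega_q$ into one symbol. The induced distributions on $q+1$ symbols then have $\ell_1$ distance at least $\varepsilon$. Chan et al. (2014) prove that $O(\max\{q^{2/3}\varepsilon^{-4/3},q^{1/2}\varepsilon^{-2}\})$ draws from each of two such distributions suffice to distinguish equality from $\ell_1$ distance at least $\varepsilon$, with error at most $1/3$. A bounded number of repetitions lowers the error to $1/8$. Reject $H_0$ if either test rejects.

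(b) Let $\Omega'_q$ consist of two copies of $\mathbb F_2^q$. Join $x$ in the first copy to $a$ in the second when $x\cdot a=1$. Proposition 1(a) with $\eta=0$ gives $b_m\le\sqrt{(q+1)\log 2/(2m)}$, which proves the claim about $\hat k$.

Let $P_2$ be uniform on the first copy, so that $V(P_2)=5/8$. For $a\ne0$, let $P_1^a$ be uniform on $\Gamma_a$, so that $V(P_1^a)\le1/4$. Place the change at $k=m$.

Let $R_a$ be the likelihood ratio of this alternative to the null distribution $P_2^{\otimes n}$. Under the null, $ER_a^2=2^m$, and $ER_aR_{a'}=1$ for $a\ne a'$. The uniform mixture over $a\neq0$ therefore has $\chi^2$ divergence $(2^m-1)/(2^q-1)$ from the null. If $m<q$, the total variation distance is less than $1/2$, and detection is impossible. ∎

## Appendix C. Proofs for the examples

**Proof of Proposition 1.** Let $\hat F$ be the empirical Fréchet function of $\zeta_1,\dots,\zeta_N$.

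(a) If $\omega_1,\dots,\omega_M$ are the centers of the balls, then
$$\inf\hat F\ge V(P)-2\eta-\max_i(F_P-\hat F)(\omega_i).$$
By Hoeffding's lemma, the expected maximum is at most $\sqrt{\log M/(2N)}$.

(b) A list $S$ of $j$ points has a mean $\mu_S$ such that $\sum_{y\in S}d^2(y,\omega)\ge W(S)+j\,d^2(\omega,\mu_S)$ for all $\omega$ (Sturm, 2003, Proposition 4.4). With the triangle inequality, this gives
$$W(S,y)-W(S)\ge\frac j{j+1}\,d^2(y,\mu_S).$$
For a new draw $y\sim P$, the right side has mean at least $\frac j{j+1}V(P)$. Summing over $1\le j<N$ bounds the bias by $N^{-1}\sum_{j=1}^N j^{-1}$.

In (c) and (d) the space is compact. Moving every point to a fine net shows that it suffices to treat finitely supported $P$.

(c) Let $\mathcal X$ be the ground set. Let $\mathcal L$ be the set of $2$-Lipschitz functions on $\mathcal X$ that vanish at a fixed point, and put $f^c(z)=\min_x\{|x-z|^2-f(x)\}$. Kantorovich duality gives
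$$d^2(y,\omega)=\max_{f\in\mathcal L}\Big\{\int f\,d\omega+\int f^c\,dy\Big\}.$$
The expression in braces is continuous, affine in $\omega$ and concave in $f$, and both domains are compact and convex. By the minimax theorem, there are functions $f_y\in\mathcal L$ with
$$V(P)=\min_xEf_{\zeta_1}(x)+E\int f_{\zeta_1}^c\,d\zeta_1;$$
compare Agueh and Carlier (2011). Using these same functions to bound $\inf\hat F$ from below shows that the bias is at most
$$E\sup_{x\in\mathcal X}\Big\{Ef_{\zeta_1}(x)-\frac1N\sum_if_{\zeta_i}(x)\Big\}.$$
The increments of this centered process are sub-Gaussian with scale $C|x-x'|/\sqrt N$. The set $\mathcal X$ is covered by $(3/\eta)^p$ balls of radius $\eta\le1$. Dudley's entropy bound gives $C\sqrt{p/N}$.

(d) Let $\mu$ minimize $F_P$. By convex optimality, there are subgradients $G_y$ of $\omega\mapsto\|y-\omega\|^2$ at $\mu$ such that $\langle EG_{\zeta_1},\omega-\mu\rangle\ge0$ for all $\omega\in\Omega$. Their trace norms are at most $2$. Hence
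$$\inf\hat F\ge\hat F(\mu)-\Big\|\frac1N\sum_iG_{\zeta_i}-EG_{\zeta_1}\Big\|_{\rm tr}.$$
The trace norm lies between the Frobenius norm and $\sqrt p$ times that norm. The last term therefore has mean at most $2\sqrt{p/N}$.

For the lower bound, let $P$ be uniform on the $2p$ matrices $\frac12(I\pm e_ie_i^\top)$. The two matrices with index $i$ are at distance one, so $V(P)\ge1/4$. Given a sample, let $\sigma_i$ be the sign of the first observation with index $i$, or $+1$ if there is none. The matrix $\frac12I+\frac14\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ is at distance $1/4$ from each of these first observations. The expected fraction of other observations is at most $N/(2p)$. Hence $E\inf\hat F\le1/16+N/(2p)$. ∎

**Proof of Proposition 2.** (a) The estimator maximizes $u(1-u)(A_u^2+J_u^2)$ over $u\in[c,1-c]$. Here $A_u$ is the difference between the sample Fréchet variances before and after position $\lfloor nu\rfloor$. The term $J_u$ is the sum of the increases in the two mean squared distances when the two sample means are exchanged.

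Let $\Sigma_l=\sum_{i\le l}(2Y_i-1)$. Consider the event that $\Sigma_{\lfloor n/4\rfloor}>0$ and that $\Sigma_l<0$ for all $\lfloor n/3\rfloor\le l\le k$. By Donsker's theorem, its probability is bounded away from zero for large $n$. On this event $\Sigma_l<0$ also for all $l>k$.

At $u=1/4$ the proportions of ones in the two segments tend to $1/2$ and $1/6$. On the event, the two sample means are $1$ and $0$, apart from an exception of probability $o(1)$. The criterion therefore equals
$$\tfrac3{16}\big(\tfrac19+\tfrac49\big)+o_P(1)=\tfrac5{48}+o_P(1).$$
For $u\ge1/3$ both sample means are $0$, with the same exception. The criterion then equals $\min(u,1-u)/\{16\max(u,1-u)\}+o_P(1)$ uniformly in $u$, which is at most $3/48+o_P(1)$. So the maximizer is below $1/3$ with probability bounded away from zero.

(b) Let $\mathcal T$ be the metric tree with center $o$ and countably many legs of length one, ending at $e_1,e_2,\dots$. With the Euclidean product metric, $\mathcal T\times\mathcal T\times[0,\sqrt2]$ is a separable Hadamard space of diameter $\sqrt{10}$.

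Let $P_1$ be uniform on the points $(e_i,o,0)$, and let $P_2$ be uniform on the points $(o,e_i,\sqrt2)$, for $i\le M$. The between-group variance is a sum of nonnegative contributions from the three factors, and the last factor contributes $1/2$. After rescaling to diameter one, $\Delta\ge1/20$.

Before rescaling, any two distinct points in the union of the supports are at distance $2$. For fixed $n$ and $M\to\infty$, the observations are distinct with probability tending to one. The distance matrix is then the same under this alternative as under the null distribution $P_2^{\otimes n}$. ∎
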